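\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\su}{\mathfrak{su}}

\begin{document}

\title{The General Left-Invariant Lorentzian Problem on the Group $\SU(2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Lie Group $\SU(2)$ and Its Lorentzian Metrics}

Write the elements of the group as
$$
q=\begin{pmatrix} z_1 & z_2\\ -\bar z_2 & \bar z_1\end{pmatrix},\qquad |z_1|^2+|z_2|^2=1 .
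$$
The basis $X_j=-\frac i2\sigma_j$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices, identifies $\su(2)$ with the Euclidean space $\R^3$ and the Lie bracket with the cross product. We denote the Euclidean scalar product by a dot. For a unit vector $v$, the operator $\Ad_{\exp(\theta v)}$ is the rotation by $\theta$ about $v$, and $\exp(2\pi v)=-\Id$.

Any quadratic form is diagonalized by a rotation. Hence an inner automorphism reduces the problem of longest curves for an arbitrary time-oriented left-invariant Lorentzian metric to the form
\begin{align}
&\dot q=q\,(u_1X_1+u_2X_2+u_3X_3),\qquad
\frac{u_1}{\sqrt a}\ge\sqrt{\frac{u_2^2}{b}+\frac{u_3^2}{c}},\label{pr1}\\
&q(0)=\Id,\qquad q(t_f)=q_1,\qquad
\int_0^{t_f}\sqrt{\frac{u_1^2}{a}-\frac{u_2^2}{b}-\frac{u_3^2}{c}}\,dt\to\max ,\label{pr2}
\end{align}
where $a>0$ and $0<b\le c$. Unless stated otherwise, these three parameters are arbitrary.

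Ali and Sachkov \cite{AS} studied the metric $a=b=c=1$. They computed its extremals, bounded the first conjugate time of normal extremals, and found infinitely many periodic trajectories. Their method uses the rotational symmetry about $X_1$, which is absent for $b<c$. We extend their formulas to all $a,b,c$ (Theorem \ref{th:extr}) and use them to obtain the following results.
\begin{itemize}
\item All conjugate times of timelike and lightlike geodesics are located, with their multiplicities (Theorem \ref{th:conj}).
\item The supremum of the lengths of locally longest timelike arcs is found exactly. It is at most $2\pi\sqrt{a/(bc)}$ (Theorem \ref{th:sharp}).
\item All closed timelike and lightlike geodesics are classified (Theorem \ref{th:per}), and the metrics with arbitrarily short closed timelike geodesics are determined (Theorem \ref{th:len}).
\item The set of endpoints of timelike geodesics from $\Id$ is found. It is never dense in the group (Theorem \ref{th:reach}).
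\end{itemize}
Spacelike geodesics are not admissible for \eqref{pr1} and are not considered.

\section{Controllability, Global and Local Optimality}

The global arguments of \cite{AS} apply to all $a,b,c$. A left-invariant system on a compact connected Lie group is completely controllable if its velocities generate the Lie algebra \cite[Theorem 6.2]{Sach}, so system \eqref{pr1} is completely controllable. Any admissible curve can be lengthened by inserting the timelike loop $\exp(tX_1)$, $0\le t\le4\pi$. Thus the maximum in \eqref{pr2} is never attained, and only local optimality is of interest.

We call a smooth timelike arc \emph{locally longest} if no sufficiently $C^1$-close arc with the same endpoints is longer. We use two classical facts \cite[Chapter 10]{BEE}. A locally longest timelike arc is, up to parameterization, a geodesic none of whose interior points is conjugate to the initial point. Conversely, a timelike geodesic arc none of whose points is conjugate to the initial point is locally longest.

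\section{Extremals of the Pontryagin Maximum Principle}

\subsection{Normal and Abnormal Extremals}

Let $A=\operatorname{diag}(-a,b,c)$. Up to parameterization, the extremals are the solutions with $H\le0$ and $h_1<0$ of the Hamiltonian system with $H=\frac12\,h\cdot Ah$:
\begin{equation}\label{ham}
\dot h=h\times Ah=\big((c-b)h_2h_3,\ -(a+c)h_1h_3,\ (a+b)h_1h_2\big),\qquad
\dot q=q\,(Ah),\qquad q(0)=\Id .
\end{equation}
The curves $q(t)$ are the future-directed timelike geodesics for $H<0$ (the normal case) and the future-directed lightlike geodesics for $H=0$ (the abnormal case). Both $H$ and $|h|$ are first integrals. We scale time so that $|h|=1$ and put
$$
\eps=-h\cdot Ah\in[0,a].
$$
The arc $q|_{[0,t]}$ then has length $\sqrt\eps\,t$, and $h(t)$ lies on the set
$$
\Gamma_\eps=\{h\mid |h|=1,\ h_1<0,\ (a+b)h_2^2+(a+c)h_3^2=a-\eps\}.
$$
This is a smooth simple closed curve for $\eps<a$, and $\Gamma_a=\{-X_1\}$.

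For $\f\in\R$ let
\begin{gather*}
\lambda=c\cos^2\f+b\sin^2\f,\qquad y=\lambda+\eps,\qquad \nu=\sqrt{(a+b)(a+c)},\\
P=(a-\eps)(b+\eps)(c+\eps),\qquad \rho=\sqrt{P/y},
\end{gather*}
and define the vectors
\begin{align*}
h(\eps,\f)&=\frac1{\sqrt y}\left(-\frac{\sqrt{(b+\eps)(c+\eps)(\lambda+a)}}{\nu},\
\sqrt{\frac{(a-\eps)(c+\eps)}{a+b}}\cos\f,\
-\sqrt{\frac{(a-\eps)(b+\eps)}{a+c}}\sin\f\right),\\
n(\eps,\f)&=\left(\frac{\sqrt{(a-\eps)(\lambda+a)}}{\nu},\
\sqrt{\frac{b+\eps}{a+b}}\cos\f,\ -\sqrt{\frac{c+\eps}{a+c}}\sin\f\right),
\qquad \tau=h\times n .
\end{align*}
The identity $\frac{\lambda+a}{\nu^2}=\frac{\cos^2\f}{a+b}+\frac{\sin^2\f}{a+c}$ shows that $(h,n,\tau)$ is a positively oriented orthonormal frame. Comparing components, we also get $Ah=-\eps h+\rho n$.

The frame is continuous on the simply connected set $[0,a]\times\R$. So there is a continuous map $k(\eps,\f)\in\SU(2)$ such that $\Ad_k$ sends $(X_1,X_2,X_3)$ to $(h,n,\tau)$. At $\eps=a$ we have $h=-X_1$ and $n=(0,\cos\f,-\sin\f)$, so the frame makes one full turn as $\f$ increases by $2\pi$. By continuity in $\eps$,
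\begin{equation}\label{sign}
k(\eps,\f+2\pi)=-k(\eps,\f),\qquad 0\le\eps\le a .
\end{equation}

System \eqref{ham} is the Euler top with one negative moment of inertia. The integration of the Euler top by elliptic quadratures is classical \cite[Chapter VI]{Whit}, and the angle $\psi$ below is the polar angle of Poinsot's herpolhode. We need a form of this solution in which $\dot\psi$, as a function of the phase, does not depend on $\eps$.

\begin{theorem}\label{th:extr}
The extremals with $|h|=1$ are given by
\begin{equation}\label{q}
h(t)=h(\eps,\f),\qquad q(t)=k(\eps,\f_0)\exp(\psi X_1)\,k(\eps,\f)^{-1},
\end{equation}
where $\eps\in[0,a]$ and $\f_0\in\R$ are constants, and $\f=\f(t)$, $\psi=\psi(t)$ are determined by
\begin{equation}\label{tpsi}
t=\int_{\f_0}^{\f}\frac{d\f}{\sqrt{(\lambda+a)(\lambda+\eps)}},\qquad
\psi=\int_{\f_0}^{\f}\frac{\lambda\,d\f}{\sqrt{(\lambda+a)(\lambda+\eps)}}.
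\end{equation}
\end{theorem}

\begin{proof}
Let $\eps<a$. All the formulas obtained below extend to $\eps=a$ by continuity.

(a) \emph{Vertical part.} Define an angle $\chi$ by $\cos\chi=\sqrt{(c+\eps)/y}\,\cos\f$ and $\sin\chi=\sqrt{(b+\eps)/y}\,\sin\f$. Then
$$
h_2=\sqrt{\frac{a-\eps}{a+b}}\cos\chi,\qquad h_3=-\sqrt{\frac{a-\eps}{a+c}}\sin\chi,\qquad
\frac{d\chi}{d\f}=\frac{\sqrt{(b+\eps)(c+\eps)}}{y}.
$$
Thus $h(\eps,\cdot)$ is a diffeomorphism of $\R/2\pi\Z$ onto $\Gamma_\eps$. The equation for $h$ becomes $\dot\chi=-\nu h_1$, that is, $\dot\f=\sqrt{(\lambda+a)y}$.

(b) \emph{The operator $A$ in the moving frame.} Since $Ah=-\eps h+\rho n$, computing $\det(A+\eps)$ in the frame $(h,n,\tau)$ gives $-P=-\rho^2(\tau\cdot A\tau+\eps)$. Hence $\tau\cdot A\tau=\lambda$, and the matrix of $A$ in this frame is
\begin{equation}\label{A}
\begin{pmatrix}-\eps&\rho&0\\ \rho&\kappa&\mu\\ 0&\mu&\lambda\end{pmatrix},
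\qquad \mu=n\cdot A\tau,\qquad \kappa=b+c-a+\eps-\lambda ,
\end{equation}
where $\kappa$ is found from the trace.

(c) \emph{Horizontal part.} Put $R=\Ad_{q(t)}$, so that $\dot Rv=R(Ah\times v)$. Then
\begin{equation}\label{mom}
R\,h(t)=h(0).
\end{equation}
As $\dot h=\rho\tau$, we have $\frac{d}{dt}(\rho Rn)=\frac d{dt}(RAh)=RA\dot h=\rho\,(\mu Rn+\lambda R\tau)$. Since $Rn$ is a unit vector and $\rho^2y=P$, it follows that $\dot\rho=\mu\rho$ and
\begin{equation}\label{ydot}
\dot y=-2\mu y,\qquad \frac d{dt}(Rn)=\lambda R\tau .
\end{equation}
So the frame $(Rh,Rn,R\tau)$ rotates about its first vector with angular velocity $\lambda=\dot\psi$. This proves \eqref{q} up to sign, and the sign is fixed by $q(0)=\Id$.
\end{proof}

For $b=c$ formula \eqref{q} becomes $q(t)=\exp(bt\,h(0))\exp(-(a+b)h_1tX_1)$. For $a=b=c=1$ it gives Theorems 2 and 3 of \cite{AS}, up to the scaling of time.

\subsection{Conjugate Points}

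A time $t>0$ is \emph{conjugate} if the differential of the map $\R^3\ni h(0)\mapsto q(t)$ has a nonzero kernel. The dimension of the kernel is the \emph{multiplicity} of $t$.

In the presence of an additional symmetry, conjugate times were computed by Bates and Fass\`o \cite{BF} for the Riemannian Euler top, and by Podobryaev \cite{P1,P2} for Lorentzian metrics on $\widetilde{\operatorname{SL}}_2(\R)$. For general left-invariant Riemannian metrics on compact groups, Le Brigant, Lichtenfelz and Preston \cite{LLP} estimated the first conjugate time by the extreme moments of inertia; their estimate relies on positive definiteness. As in \cite{LLP}, we translate Jacobi fields to the Lie algebra and use a frame adapted to the solution of the Euler equation.

Along an extremal put $y_0=y(0)$ and
\begin{equation}\label{SN}
S(t)=\int_0^t\big(P+\eps y(\kappa-\lambda)\big)\,dt,\qquad
N(t)=2\sqrt{yy_0}-(y+y_0)\cos\psi .
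\end{equation}

\begin{proposition}\label{prop:J}
A time $t>0$ is conjugate if and only if it is a zero of
$$
J=\eps N+S\sin\psi .
$$
Its multiplicity is $2$ if $\psi\in2\pi\Z$, $y=y_0$ and $S=0$ at this time, and is $1$ otherwise.
\end{proposition}

\begin{proof}
(a) Vary $h(0)$ and put $\xi=\delta h$, $Y=(\delta q)q^{-1}$, $z=R\xi$. Then $Y(0)=0$ and $\dot Y=RA\xi$. The variation $\xi\cdot Ah$ of $H$ does not depend on $t$. From \eqref{mom} and its variation we get
$$
h(0)\cdot Y(t)=t\;\xi\cdot Ah,\qquad h(0)\times Y(t)=z(t)-z(0).
$$
Therefore $Y(t)=0$ if and only if $\xi\cdot Ah=0$ and $z(t)=z(0)$. Differentiating the second identity gives $\dot z=R(h\times A\xi)$.

(b) Identify the plane $h(0)^\perp$ with $\C$ so that $Rn=e^{i\psi}$ and $R\tau=ie^{i\psi}$. If $\xi=\alpha h+\beta n+\gamma\tau$, then $z=\alpha h(0)+(\beta+i\gamma)e^{i\psi}$. By \eqref{A}, the equation for $z$ implies
$$
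\dot\alpha=0,\qquad \dot\gamma+\lambda\beta=\rho\alpha+\kappa\beta+\mu\gamma ,
$$
and the condition $\xi\cdot Ah=0$ reads $\rho\beta=\eps\alpha$. Let $\eps<a$ and write $\alpha=C_2\sqrt P$. Then $\beta=C_2\eps\sqrt y$, and \eqref{ydot} gives $\frac d{dt}(\sqrt y\,\gamma)=C_2\dot S$. So the two-dimensional space of variations with $\xi\cdot Ah=0$ consists of
$$
\xi=C_1\frac{\tau}{\sqrt y}+C_2\Big(\sqrt P\,h+\eps\sqrt y\,n+\frac{S}{\sqrt y}\,\tau\Big),\qquad C_1,C_2\in\R .
$$
The two basic solutions remain independent in the limit $\eps\to a$, so this description holds for $\eps=a$ too.

(c) The projection of $z$ to $\C$ is $C_1\zeta_1+C_2\zeta_2$, where
$$
\zeta_1=\frac{ie^{i\psi}}{\sqrt y},\qquad \zeta_2=e^{i\psi}\Big(\eps\sqrt y+\frac{iS}{\sqrt y}\Big).
$$
Hence the multiplicity equals $2$ minus the real rank of the pair $\zeta_1(t)-\zeta_1(0)$, $\zeta_2(t)-\zeta_2(0)$. The determinant of this pair is
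$$
\operatorname{Im}\Big(\overline{(\zeta_2(t)-\zeta_2(0))}\,(\zeta_1(t)-\zeta_1(0))\Big)
=2\eps-\eps\Big(\sqrt{\frac y{y_0}}+\sqrt{\frac{y_0}y}\Big)\cos\psi+\frac{S\sin\psi}{\sqrt{yy_0}}
=\frac{J}{\sqrt{yy_0}} .
$$
Both differences vanish exactly when $e^{i\psi}=1$, $y=y_0$ and $S=0$.
\end{proof}

Since $\dot\psi=\lambda\in[b,c]$, for every integer $j\ge0$ there is a unique time $s_j$ with
$$
\psi(s_j)=j\pi,\qquad\text{and}\qquad \frac{j\pi}c\le s_j\le\frac{j\pi}b .
$$

\begin{theorem}\label{th:conj}
Every extremal has infinitely many conjugate times. Let $t_1\le t_2\le\dots$ be all of them, listed with multiplicities.
\begin{enumerate}
\item[(1)] For an abnormal extremal, $t_j=s_j$ for all $j\ge1$.
\item[(2)] For a normal extremal,
$$
s_{2j-1}<t_{2j-1}\le s_{2j}\le t_{2j}<s_{2j+1},\qquad j\ge1 .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
If $\eps=0$, then $S=abc\,t$ and $J=abc\,t\sin\psi$, and (1) follows from Proposition \ref{prop:J}.

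Let $\eps>0$. For $\sin\psi\ne0$ put
\begin{equation}\label{G}
G=\frac{J}{\eps\sin\psi}=\frac S\eps+\frac N{\sin\psi},\qquad
x=\frac{\sqrt{y_0}-\sqrt y\cos\psi}{\sin\psi}.
\end{equation}
Regarding $N/\sin\psi$ as a function of $y$, $y_0$, $\psi$, we find
\begin{equation}\label{partial}
\frac{\partial}{\partial y}\frac N{\sin\psi}=\frac x{\sqrt y},\qquad
\frac{\partial}{\partial \psi}\frac N{\sin\psi}=\frac{y+y_0-2\sqrt{yy_0}\cos\psi}{\sin^2\psi}=x^2+y .
\end{equation}
Together with \eqref{A} and \eqref{ydot}, this gives
$$
\dot G=\frac P\eps+\kappa y-2\mu\sqrt y\,x+\lambda x^2=v\cdot Av,\qquad\text{where}\quad
v=\frac{\sqrt P}{\eps}\,h+\sqrt y\,n-x\tau .
$$
Here $v\ne0$ and $v\cdot Ah=-\sqrt P+\rho\sqrt y=0$. The form $A$ has signature $(-,+,+)$ and is negative on $h$, so it is positive on $v$. Thus $\dot G>0$ on each interval $(s_j,s_{j+1})$. In particular, $G\to+\infty$ to the left of any pole and $G\to-\infty$ to the right of it.

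Now consider the times $s_j$, which are simple zeros of $\sin\psi$. Write
$$
N=(y+y_0)(1-\cos\psi)-(\sqrt y-\sqrt{y_0})^2 .
$$
\begin{itemize}
\item If $j$ is odd, or if $j$ is even and $y(s_j)\ne y_0$, then $N(s_j)\ne0$. So $s_j$ is a pole of $G$ and is not conjugate.
\item If $j$ is even and $y(s_j)=y_0$, then $N$ vanishes at $s_j$ to order at least two. So $J(s_j)=0$, and $G$ extends continuously to $s_j$ with the value $S(s_j)/\eps$.
\end{itemize}
The second case with $j=0$ gives $G(0)=0$. Hence there are no conjugate times in $(0,s_1]$.

Let $j\ge1$. If $s_{2j}$ is a pole, then $G$ has exactly one zero in each of the intervals $(s_{2j-1},s_{2j})$ and $(s_{2j},s_{2j+1})$. Both are conjugate times of multiplicity $1$. Otherwise $G$ has exactly one zero $t'$ in $(s_{2j-1},s_{2j+1})$, and the conjugate times in this interval are $t'$ and $s_{2j}$. They coincide if and only if $S(s_{2j})=0$, which is exactly the case of multiplicity $2$. This proves (2).
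\end{proof}

\begin{example}
For $a=b=c=1$ we have $\psi=t$, $S=(1-\eps^2)t$ and
$$
J=2(1+\eps)\sin\frac t2\,\Big(2\eps\sin\frac t2+(1-\eps)\,t\cos\frac t2\Big).
$$
The parameter $\theta_0$ of \cite{AS} satisfies $\cosh2\theta_0=1/\eps$. For $1<\cosh\theta_0<3/\sqrt2$, Corollary 3 of \cite{AS} leaves open which of two functions, $f$ or $g$, gives the first conjugate time. It is always $f$, which is proportional to the last factor of $J$ after the change of time. The function $g$ is a multiple of $\operatorname{Re}z_1$, and its zeros are the points where the chart used in \cite{AS} degenerates.
\end{example}

\subsection{The One-Parameter Subgroup and the Length of Locally Longest Arcs}

An extremal trajectory is a one-parameter subgroup if and only if $h$ is constant, that is, $\eps=a$. In this case $q(t)=\exp(atX_1)$.

\begin{proposition}\label{prop:axis}
The first conjugate time of $\exp(atX_1)$ is the least positive root $t_*$ of the equation
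\begin{equation}\label{axis}
\cos at\,\cos\nu t+\frac{2a+b+c}{2\nu}\,\sin at\,\sin\nu t=1 .
\end{equation}
Moreover, $t_*\le2\pi/\sqrt{bc}$, with equality if and only if $b=c$.
\end{proposition}

\begin{proof}
We use step (a) of the proof of Proposition \ref{prop:J}. The variations with $\xi\cdot Ah=0$ satisfy $\xi_1=0$, $\dot\xi_2=(a+c)\xi_3$, $\dot\xi_3=-(a+b)\xi_2$. So the map $z(0)\mapsto z(t)$ has the matrix
$$
\begin{pmatrix}\cos at&-\sin at\\ \sin at&\cos at\end{pmatrix}
\begin{pmatrix}\cos\nu t&\frac{a+c}{\nu}\sin\nu t\\ -\frac{a+b}{\nu}\sin\nu t&\cos\nu t\end{pmatrix}.
$$
Its determinant is $1$. Hence it has the eigenvalue $1$ if and only if its trace is $2$, which is \eqref{axis}.

The left side of \eqref{axis} equals $1-bc\,t^2/2+O(t^4)$ near zero. At $t=2\pi/(\nu-a)$ it is at least $1$, because $2a+b+c\ge2\nu$. So $t_*\le2\pi/(\nu-a)$. If $b<c$, then $\nu-a>\sqrt{bc}$. If $b=c$, the equation is $\cos bt=1$.
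\end{proof}

We now show that this subgroup stays locally optimal over a greater length than any other timelike geodesic from $\Id$. No curvature assumption is needed. Indeed, $\operatorname{Ric}(X_1,X_1)=\frac{bc}2\big(a^{-2}-(b^{-1}-c^{-1})^2\big)$ may be negative, and then the Lorentzian Myers theorem \cite[Chapter 11]{BEE} does not apply.

\begin{theorem}\label{th:sharp}
For each $\f_0$, the length $\sqrt\eps\,t_1$ of a normal extremal trajectory up to its first conjugate point is a strictly increasing function of $\eps\in(0,a]$. Consequently, the supremum of the lengths of all locally longest timelike arcs in $\SU(2)$ equals
$$
L=\sqrt a\;t_* ,
$$
where $t_*$ is the least positive root of \eqref{axis}. Among the timelike geodesics from $\Id$, only $\exp(atX_1)$ has its first conjugate point at length $L$. Furthermore, $L\le2\pi\sqrt{a/(bc)}$, with equality if and only if $b=c$.
\end{theorem}

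\begin{proof}
Fix $\f_0$. Using \eqref{tpsi}, regard $\psi$, $S$, $N$ and $G$ as functions of $\eps$ and of the terminal phase $\f>\f_0$. Then $\partial_\eps\lambda=0$, $\partial_\eps y=\partial_\eps y_0=1$ and $\partial_\eps\psi<0$.

(a) We claim that
\begin{equation}\label{Geps}
\partial_\eps G<0\qquad\text{whenever }\ \sin\psi<0 .
\end{equation}
By \eqref{A} and \eqref{SN}, the first term of $G$ in \eqref{G} is
$$
\frac S\eps=\int_{\f_0}^{\f}\frac{B\,d\f}{\sqrt{\lambda+a}},\qquad
B=\frac{P}{\eps\sqrt y}+\sqrt y\,(b+c-a+\eps-2\lambda).
$$
Since $\partial_\eps(P/\eps)=-abc/\eps^2+a-b-c-2\eps$, we obtain
\begin{align*}
\sqrt y\;\partial_\eps B
&=\partial_\eps\Big(\frac P\eps\Big)-\frac{P}{2\eps y}+\frac{b+c-a+\eps-2\lambda}{2}+y\\
&=-\frac{abc}{\eps^2}-\frac{b+c}2-\frac{a-\eps}{2}\left(\frac{b+\eps}{\eps}\cdot\frac{c+\eps}{y}-1\right).
\end{align*}
This is negative because $y\le c+\eps$. For the second term of $G$, \eqref{partial} gives
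$$
\partial_\eps\frac N{\sin\psi}=\frac{\sqrt{y/y_0}+\sqrt{y_0/y}-2\cos\psi}{\sin\psi}+(x^2+y)\,\partial_\eps\psi ,
$$
which is negative for $\sin\psi<0$. This proves \eqref{Geps}.

(b) Let $\Phi(\eps)$ be the phase at the first conjugate time. We show that $\Phi$ is nondecreasing. Take $0<\eps'<\eps\le a$ and put $\f=\Phi(\eps)$. By Theorem \ref{th:conj}, $\psi(\eps,\f)>\pi$.

If $\psi(\eps',\f)\ge2\pi$, the same theorem gives $\Phi(\eps')\le\f$. Otherwise $\pi<\psi<2\pi$ on the whole segment $[\eps',\eps]\times\{\f\}$. Then $G(\eps,\f)=0$, and $G(\eps',\f)>0$ by \eqref{Geps}. Along the extremal with parameter $\eps'$ we have $G\to-\infty$ as $\psi\to\pi+0$. Hence $G$ vanishes on it before the phase $\f$, and again $\Phi(\eps')\le\f$.

(c) By \eqref{tpsi},
$$
\sqrt\eps\,t_1=\int_{\f_0}^{\Phi(\eps)}\sqrt{\frac{\eps}{(\lambda+\eps)(\lambda+a)}}\;d\f .
$$
The integrand is positive and strictly increasing in $\eps$, so the integral is strictly increasing by (b). At $\eps=a$ it equals $\sqrt a\,t_*$ for every $\f_0$. The remaining assertions follow from Proposition \ref{prop:axis}, left invariance, and the two facts recalled in Section 2.
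\end{proof}

\subsection{Periodic Trajectories}

Every compact homogeneous Lorentzian manifold has a closed timelike geodesic \cite{ABZ}. For $a=b=c=1$, infinitely many are found in \cite{AS}. For $b=c$, Suhr \cite{Suhr} showed that the lightlike geodesics are either all closed or all nonclosed, and that the first case occurs. To treat the general case, put
$$
T(\eps)=\int_0^{2\pi}\frac{d\f}{\sqrt{(\lambda+a)(\lambda+\eps)}},\qquad
w(\eps)=\frac12-\frac1{4\pi}\int_0^{2\pi}\frac{\lambda\,d\f}{\sqrt{(\lambda+a)(\lambda+\eps)}},\qquad w_0=w(0).
$$
The function $w$ is the Lorentzian counterpart of the rotation function of the Euler top studied in \cite{BolF,Orel}. Both $T$ and $w$ are smooth on $[0,a]$, and differentiation under the integral sign gives $w'>0$ there. During the time $T$ the phase $\f$ increases by $2\pi$ and $\psi$ increases by $2\pi-4\pi w$. So \eqref{sign} and \eqref{q} yield
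\begin{equation}\label{shift}
q(t+mT)=k(\eps,\f_0)\exp\big((\psi(t)-4\pi mw)X_1\big)\,k(\eps,\f(t))^{-1},\qquad m\in\Z .
\end{equation}

\begin{theorem}\label{th:per}
\begin{enumerate}
\item[(1)] Let $0\le\eps<a$. If $w(\eps)$ is irrational, the map $t\mapsto q(t)$ is injective. If $w(\eps)=p/m$ in lowest terms, the trajectory is a simple closed curve with least period $mT(\eps)$.
\item[(2)] The closed timelike geodesics through $\Id$ are the subgroup $\exp(atX_1)$, of length $4\pi/\sqrt a$, and exactly one family, parameterized by $\f_0$, for each rational number in $(w_0,w(a))$.
\item[(3)] All lightlike geodesics are closed if $w_0$ is rational, and none is closed otherwise. For any $0<b\le c$ and any $r\in(0,\frac12)$ there is exactly one $a>0$ with $w_0=r$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $q(t')=q(t)$, then $h(t')=h(t)$ by \eqref{mom}. For $\eps<a$ this means that $t'=t+mT$ with $m\in\Z$. By \eqref{shift}, $q(t+mT)=q(t)$ if and only if $mw\in\Z$. This proves (1). Item (2) follows because $w$ is strictly increasing. Finally,
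$$
w_0=\frac12-\frac1{4\pi}\int_0^{2\pi}\sqrt{\frac{\lambda}{\lambda+a}}\;d\f
$$
has a positive derivative in $a$ and tends to $0$ and $\frac12$ as $a\to0$ and $a\to\infty$. So $a\mapsto w_0$ is a diffeomorphism of $(0,\infty)$ onto $(0,\frac12)$. Together with (1) for $\eps=0$, this gives (3).
\end{proof}

Thus each metric with $b=c$ whose lightlike geodesics are closed can be deformed, keeping this property, to a metric with any prescribed ratio $c/b>1$.

The number $w_0$ is defined by the lightlike geodesics, but it also controls the lengths of the closed timelike ones. For a reduced fraction $p/m\in(w_0,w(a))$, let $\ell(p/m)$ be the common length of the closed geodesics of the corresponding family.

\begin{theorem}\label{th:len}
\begin{enumerate}
\item[(1)] If $w_0$ is rational, then for each $C$ only finitely many families have $\ell\le C$.
\item[(2)] If $w_0$ is irrational, then for some $C$ infinitely many families have $\ell\le C$.
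\item[(3)] Arbitrarily short closed timelike geodesics exist if and only if $w_0$ is irrational and the partial quotients $d_2,d_4,d_6,\dots$ of its continued fraction $[0;d_1,d_2,\dots]$ are unbounded. For any fixed $b$ and $c$ this holds for almost every $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w(\eps)=p/m$. By Theorem \ref{th:per},
$$
\ell(p/m)^2=m^2\eps\,T(\eps)^2=m(p-mw_0)\,\Lambda(\eps),\qquad
\Lambda(\eps)=\frac{\eps\,T(\eps)^2}{w(\eps)-w_0}.
$$
As $w'>0$ on $[0,a]$, the function $\Lambda$ extends to a positive continuous function on $[0,a]$. So the ratio of $\ell^2$ to $m(p-mw_0)$ lies between two positive constants.

If $w_0$ is a fraction with denominator $m_0$, then $m(p-mw_0)\ge m/m_0$. This gives (1).

Let $w_0$ be irrational. We use standard properties of its convergents $p_j/m_j$ \cite{Kh}. They tend to $w_0$, exceed $w_0$ exactly for odd $j$, and satisfy
$$
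\frac1{d_{j+1}+2}<m_j\,|p_j-m_jw_0|<\frac1{d_{j+1}} .
$$
This gives (2). By Legendre's theorem, every reduced fraction with $m|p-mw_0|<\frac12$ is a convergent. This gives the criterion in (3).

By the Borel--Bernstein theorem \cite[Theorem 30]{Kh}, for almost every number the inequality $d_j\ge F(j)$ has infinitely many solutions if $\sum1/F(j)=\infty$, and finitely many otherwise. Apply it first with $F(j)=j$ for even $j$ and $F(j)=j^2$ for odd $j$, and then with $F(j)=j^2$ for all $j$. It follows that for almost every number $d_j\ge j$ for infinitely many even $j$. Since $a\mapsto w_0$ is a diffeomorphism, this holds for $w_0$ for almost every $a$.
\end{proof}

\begin{corollary}
For $a=b=c=1$ no lightlike geodesic is closed. The least length of a closed timelike geodesic is $2\sqrt2\,\pi$, and it is attained by infinitely many families.
\end{corollary}

\begin{proof}
Here $(1+\eps)T^2=2\pi^2$ and $T=2\pi(1-2w)$. Hence $w_0=(2-\sqrt2)/4$ is irrational, $w(1)=1/4$, and
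$$
\ell(p/m)^2=2\pi^2\big(m^2-2(m-2p)^2\big).
$$
The integer in parentheses is positive. It is congruent to $7$ modulo $8$ for odd $m$ and is divisible by $4$ for even $m$. So $\ell^2\ge8\pi^2$, while the subgroup has length $4\pi$. The Pell equation $u^2-2v^2=1$ has infinitely many solutions in positive integers. In each of them $u$ is odd, $v$ is even and $\frac23\le v/u<1/\sqrt2$. Thus $p/m=(u-v)/(2u)$ is a reduced fraction in $(w_0,\frac14)$, and $\ell(p/m)^2=8\pi^2$.
\end{proof}

\section{Points Reached by Extremal Trajectories}

Although system \eqref{pr1} is completely controllable, the conservation law \eqref{mom} confines its extremal trajectories. We show that for timelike geodesics it is the only obstruction. For $0\le\eps\le a$ let
$$
D_\eps=\{h\mid |h|=1,\ h_1<0,\ h\cdot Ah\le-\eps\}.
$$
For $\eps<a$ this is a closed disc in an open hemisphere, with boundary $\Gamma_\eps$ and outward unit normal $n$.

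\begin{theorem}\label{th:reach}
The set of points reached from $\Id$ by timelike geodesics is
\begin{align*}
W&=\{q\in\SU(2)\mid \Ad_q(\operatorname{int}D_0)\cap\operatorname{int}D_0\ne\varnothing\}\\
&=\{k(\eps,\alpha)\exp(\pi X_1)\,k(\eps,\beta)^{-1}\mid 0<\eps\le a,\ \alpha,\beta\in\R\}.
\end{align*}
Each point of $W$ is the endpoint of infinitely many timelike geodesic arcs from $\Id$, of unbounded lengths. Some neighborhood of $\exp(\pi X_2)$ meets no timelike or lightlike geodesic from $\Id$.
\end{theorem}

\begin{proof}
Let $W$ denote the first of the two sets.

(a) By \eqref{mom}, timelike geodesics from $\Id$ stay in $W$. Both timelike and lightlike ones stay in the compact set $\{q\mid\Ad_qD_0\cap D_0\ne\varnothing\}$. This set does not contain $\exp(\pi X_2)$, since $\Ad_{\exp(\pi X_2)}$ changes the sign of $h_1$.

(b) Let $q_1\in W$ and $R_1=\Ad_{q_1}$. For all small $\eps>0$ the discs $D_\eps$ and $R_1D_\eps$ intersect. Two closed discs on the sphere with disjoint boundaries are disjoint, are strictly nested, or cover the sphere. Our discs have the same area, which is less than $2\pi$, so their boundaries intersect. Thus the projection of the semialgebraic set
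$$
\{(\eps,h)\mid 0<\eps<a,\ h\in\Gamma_\eps,\ R_1h\in\Gamma_\eps\}
$$
to the $\eps$-axis contains an interval. By cylindrical decomposition \cite[Section 2.3]{BCR}, such a set contains the graph of a continuous map on some nondegenerate segment $I\subset(0,a)$. So there are continuous functions $\f_0(\eps)$, $\f_1(\eps)$ on $I$ with
$$
R_1\,h(\eps,\f_1(\eps))=h(\eps,\f_0(\eps)).
$$
The adjoint action of $k(\eps,\f_0)^{-1}q_1\,k(\eps,\f_1)$ then fixes $X_1$. Therefore
$$
q_1=k(\eps,\f_0)\exp(\omega(\eps)X_1)\,k(\eps,\f_1)^{-1}
$$
for a continuous function $\omega\colon I\to\R$.

Let $\hat t(\eps)$ and $\hat\psi(\eps)$ be the integrals \eqref{tpsi} from $\f_0(\eps)$ to $\f_1(\eps)$. By \eqref{shift}, the extremal trajectory with parameters $(\eps,\f_0(\eps))$ is at $q_1$ at the time $\hat t(\eps)+mT(\eps)$ provided that
$$
\hat\psi(\eps)-\omega(\eps)-4\pi m\,w(\eps)\in4\pi\Z .
$$
The left side is continuous on $I$. Since $w$ is strictly increasing, its values at the ends of $I$ differ by more than $4\pi$ for all large $m$. So the condition has a solution $\eps\in I$ for each large $m$. The lengths $\sqrt\eps\,(\hat t+mT)$ of the resulting arcs tend to $+\infty$.

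(c) It remains to compare the two sets. The adjoint action of $k(\eps,\alpha)\exp(\pi X_1)k(\eps,\beta)^{-1}$ sends $h(\eps,\beta)$ to $h(\eps,\alpha)$, so this element belongs to $W$ for $\eps>0$.

Conversely, for $q_1\in W$ take the largest $\eps\in(0,a]$ such that $D_\eps$ meets $R_1D_\eps$. If $\eps=a$, then $q_1\in\exp(\R X_1)$, and the elements of the second set with $\eps=a$ fill this circle. If $\eps<a$, the two discs have disjoint interiors. They touch at a point $h(\eps,\alpha)=R_1h(\eps,\beta)$, where their outward normals are opposite: $R_1n(\eps,\beta)=-n(\eps,\alpha)$. Hence $q_1=\pm k(\eps,\alpha)\exp(\pi X_1)k(\eps,\beta)^{-1}$. By \eqref{sign}, a minus sign is removed by adding $2\pi$ to $\alpha$.
\end{proof}

\begin{example}
For $b=c$ the disc $D_0$ is a spherical cap of angular radius $\delta$, where $\cos^2\delta=b/(a+b)$. So $q\in W$ if and only if the angle between $X_1$ and $\Ad_qX_1$ is less than $2\delta$. The cosine of this angle is $2(\operatorname{Re}z_1)^2+2(\operatorname{Im}z_2)^2-1$, and therefore
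$$
W=\Big\{q\ \Big|\ (\operatorname{Re}z_1)^2+(\operatorname{Im}z_2)^2>\frac b{a+b}\Big\}.
$$
For the metric of \cite{AS}, the timelike geodesics from $\Id$ fill exactly one of the two open solid tori bounded by a Clifford torus.
\end{example}

\end{document}
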